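# A CONSTANT APPROXIMATION FOR $k$-CENTER CLUSTERING WITH ANY SET OF ALLOWED CLUSTER SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $k$-center clustering under constraints on cluster sizes. Constant approximations are known for particular constraints, such as capacities, lower bounds and parities, while the general frameworks take time exponential in $k$. We give one deterministic polynomial-time algorithm that achieves a $21$-approximation in every metric space and for every set of allowed sizes, given as part of the input. The ratio is $21$ when clusters may share a center, and $42$ when each cluster must be centered at one of its own points. The algorithm also handles outliers and any fixed number of cluster types with separate size sets and budgets, and it violates no constraint. With one type, no outliers and input points as candidate centers, a variant gives a $65$-approximation for shared centers in $\tilde O(nk)$ time. No running time depends on the aspect ratio. The main tool is a forest, built without looking at the constraint, on which the cluster sizes of every clustering of a given radius can be reproduced. We also show that the result cannot extend to colored points. In $\mathbb R^3$, an $n^{1-\epsilon}$-approximation is NP-hard for a fixed rule with two colors, and for violation-free fair clustering with four overlapping groups.

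## 1 INTRODUCTION

The $k$-center problem asks for a partition of a dataset into $k$ clusters whose largest radius is as small as possible. Without further requirements, farthest-first traversal gives a $2$-approximation in $O(nk)$ time (Gonzalez, 1985). Applications often restrict how many points a cluster may hold. Servers have capacities, anonymized groups have minimum sizes, and teams or batches may come in only a few sizes.

The paper *Removing Aspect Ratio in the Running Time for Constrained $k$-Center Clustering* (RAR below) seeks fast algorithms for a broad range of constraints. It constructs candidate radii whose number is independent of the aspect ratio $\Delta$, and passes them to a solver for a fixed radius. The candidate radii do not depend on the constraint, but the solver must still be designed separately for each one. As that paper observes, the unified frameworks (Goyal & Jaiswal, 2023; Abbasi et al., 2023) need time exponential in $k$. This leaves a basic question: *for which class of constraints is there a single constant-factor algorithm that is polynomial in $k$, near-linear in $n$, and independent of $\Delta$?*

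Even constraints on sizes present a difficulty. Algorithms for capacities and lower bounds use the fact that the allowed sizes form an interval, so that clusters can gain or lose individual points. If the allowed sizes are $\{7,11,20\}$, moving one point spoils both clusters involved. Feasibility then depends on arithmetic conditions that can involve distant parts of the data. Dynamic programming handles such conditions on a tree. However, probabilistic tree embeddings lose a logarithmic factor and preserve distances only in expectation, which does not control a maximum radius.

### 1.1 OUR CONTRIBUTION

We replace the metric by a *density forest*, which is designed to preserve the achievable cluster sizes. It joins dense regions before sparse ones. A cluster of size $s$ may then be relocated within a connected region of density at least $s$. Clusters may be relocated over long distances, but every point stays close to its new center.

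- **A structure theorem for all size constraints (Theorem 1).** For each radius $L$ we build one forest. The sizes of every clustering of radius $L$ can be reproduced at radius $21L$ by moving each point across at most one forest edge.
- **A unified algorithm (Theorems 2 and 3).** We obtain ratio $21$ for arbitrary sets of allowed sizes, with outliers and a fixed number of cluster types. With one type, no outliers and input points as candidate centers, we obtain ratio $65$ in $\tilde O(nk)$ time. This time is optimal up to logarithmic factors, since unconstrained $k$-center already needs $\Omega(nk)$ distance queries (Bateni et al., 2021).
- **A limit on unification (Theorem 4).** With two colors, a fixed rule with three kinds of clusters is NP-hard to approximate within $n^{1-\epsilon}$. The same holds for $(\alpha,\beta)$-fair $k$-center with four overlapping groups and no violation.

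| Size constraint | Approximation | Time | Ref |
|---|---|---|---|
| Uniform upper bound | $5$ | polynomial | Khuller & Sussmann (2000) |
| Uniform lower bound | $2$ | polynomial | Aggarwal et al. (2010) |
| Upper bounds, outliers | $25$ | polynomial, uses an LP | Cygan & Kociumaka (2014) |
| Interval, outliers | $O(1)$ | polynomial, uses an LP | Ding et al. (2017) |
| Parity | $6$ | polynomial | Kim et al. (2020) |
| Arbitrary sets, $O(1)$ types, outliers | $21$ | polynomial | Theorem 2 |
| Arbitrary set, no outliers | $65$ | $\tilde O(nk)$ | Theorem 3 |

Table 1: Results for size-constrained $k$-center. The first row and our rows let clusters share a center. Some earlier results also cover center-dependent constraints that ours do not.

To our knowledge, no polynomial-time constant approximation was known for arbitrary size sets. Dedicated algorithms still have better constants in several special cases. Appendix A.1 discusses earlier work and the ideas that we take from it.

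## 2 PRELIMINARIES

Let $P$ be a set of $n$ points and $F$ a finite set of candidate centers in a metric space with distance $\delta$. Different points may have the same location. Write $\mathcal B_P(c,L)=\{p\in P:\delta(p,c)\le L\}$ and $[t]=\{1,\dots,t\}$. Evaluating a distance, multiplying it by a constant, and comparing two values each take unit time.

A *clustering* consists of a set of outliers, a partition of the other points into nonempty clusters, and a center in $F$ for each cluster. Its *radius* is the largest distance from a clustered point to its center, or $0$ if there is no cluster. Its *parts* are its clusters and the singletons formed by its outliers.

Clusters may share a center. If $F=P$, we can replace each center by any point of its cluster. This makes the centers distinct and at most doubles the radius.

**Definition 1.** *Size-constrained $k$-center. A size rule with $t$ types consists of explicitly given sets $A_1,\dots,A_t\subseteq[n]$, budgets $k_1,\dots,k_t\in[n]$, and an integer $0\le z\le n$. A clustering is feasible if it has at most $z$ outliers and its clusters can be assigned types so that at most $k_i$ clusters have type $i$, each with size in $A_i$. The goal is a feasible clustering of minimum radius $L^*$.*

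We write
$$k=\sum_{i=1}^t k_i,\qquad K=(z+1)\prod_{i=1}^t(k_i+1).$$
Note that $k+z<K$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $|F|$ and $K$.

**Definition 2.** *$(\alpha,\beta)$-fairness (Bera et al., 2019). Given groups $\mathcal X_1,\dots,\mathcal X_\Gamma\subseteq P$ and rational vectors $\alpha,\beta$, a cluster $C$ is fair if $\alpha_l|C|\le|C\cap\mathcal X_l|\le\beta_l|C|$ for every $l\in[\Gamma]$.*

## 3 A UNIFIED METHOD FOR SIZE-CONSTRAINED $k$-CENTER

The method has a geometric stage, which ignores the rule, and an arithmetic stage, which ignores the distances. All proofs are in Appendix A.

### 3.1 THE DENSITY FOREST

Algorithm 1 selects well-separated heads in order of density and builds a cell around each. It then connects the cells, again in order of density.

---

**Algorithm 1** Density-Forest$(P,F,L)$

**Input:** Points $P$, candidate centers $F$, and a radius $L\ge0$.
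**Output:** Cells $V_0,V_1,\dots,V_m$ and a rooted forest $T$ on $[m]$.

1. Give each $c\in F$ the weight $w(c)=|\mathcal B_P(c,L)|$.
2. Scan the candidates of positive weight in non-increasing order of weight. Accept a candidate if it is farther than $6L$ from all those accepted before. Call the accepted candidates the *heads* $c_1,\dots,c_m$, and put $w_v=w(c_v)$.
3. Define the *core* $Q_v=\mathcal B_P(c_v,L)$ and the *zone* $Z_v=\mathcal B_P(c_v,3L)$. Initialize the *cell* $V_v=Z_v$.
4. Add each point $p$ that lies in no zone to $V_v$, where $v$ is the smallest index with $\delta(p,c_v)\le7L$. If there is no such index, put $p$ in $V_0$.
5. For each $v$, let $b(v)$ be the smallest index $u$ with $\delta(c_u,c_v)\le10L$.
6. For $v=1,\dots,m$, consider the components of the current forest on $[v-1]$. In each component that contains a vertex $u$ with $\delta(c_u,c_v)\le20L$, join $v$ to one such $u$. If $b(v)<v$, choose $u=b(v)$ in the component of $b(v)$.
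7. Root each component of the resulting forest $T$ arbitrarily.

---

The zones are disjoint, so the cells partition $P$. Also, $w_1\ge\dots\ge w_m\ge1$ and $b(v)\le v$.

**Lemma 1.** *The output of Algorithm 1 has the following properties.*

*(a) If $\emptyset\ne C\subseteq\mathcal B_P(c,L)$ for some $c\in F$, then there is $h\in[m]$ with $w_h\ge|C|$ and $C\subseteq\mathcal B_P(c_h,7L)$.*

*(b) Heads adjacent in $T$ are at distance at most $20L$. If $b(v)\neq v$, then $\{v,b(v)\}$ is an edge of $T$.*

*(c) If $\delta(c_u,c_v)\le20L$, then $T$ contains a path from $u$ to $v$ on which every weight is at least $\min\{w_u,w_v\}$.*

We allow two kinds of movement. A cell may send core points to its parent, and it may send the other points of its zone to $b(v)$. Put $e_v=|Z_v\setminus Q_v|$ if $b(v)\ne v$, and $e_v=0$ otherwise.

A *transfer* is a choice of integers $0\le x_v\le e_v$ and $0\le y_v\le w_v$, with $y_v=0$ at the roots. It gives vertex $v$ the *load*
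$$\ell_v=|V_v|-x_v-y_v+\sum_{u:\,b(u)=v}x_u+\sum_{u\text{ child of }v}y_u. \tag{1}$$

**Lemma 2.** *Given a transfer, one can partition $P\setminus V_0$ in $O(n)$ time into possibly empty sets $P_v\subseteq\mathcal B_P(c_v,21L)$ with $|P_v|=\ell_v$.*

Our main structural result says that these movements reproduce the sizes of every clustering.

**Theorem 1.** *Consider the output of Algorithm 1 and any clustering of radius at most $L$. Every point of $V_0$ is an outlier. Moreover, there are a transfer and an assignment of all other parts to vertices of $T$ such that the sizes of the parts assigned to each $v$ sum to exactly $\ell_v$.*

The proof processes the forest from the leaves upward. At a vertex holding pieces of several clusters, we complete the largest clusters first by pulling in their other pieces. Pieces of the smaller clusters fill the vacated positions. This is possible because a region dense enough for a large cluster is also dense enough for a small one. What remains is smaller than one cluster, so the core can pass it to the parent.

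A large cluster may also overlap a sparse cell. If it touches the core, it lies entirely in the zone and stays there. Otherwise its piece is sent to $b(v)$, which uses no core point.

### 3.2 SOLVING A SIZE RULE ON THE FOREST

A *forest solution* is a transfer together with an expression of each load $\ell_v$ as a sum of labeled terms. A term labeled $i\in[t]$ belongs to $A_i$, and a term labeled $0$ equals $1$. In total, at most $k_i$ terms have label $i$, and at most $z-|V_0|$ have label $0$.

By Theorem 1, a forest solution exists whenever $L\ge L^*$. By Lemma 2, every forest solution yields a feasible clustering of radius at most $21L$.

**Lemma 3.** *In $\tilde O(2^tnK)$ time, one can find a forest solution or determine that none exists.*

---

**Algorithm 2** Size-Constrained-Center$(P,F,\text{rule})$

**Input:** An instance of Definition 1.
**Output:** A feasible clustering, if one exists.

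1. Let $L_1<\dots<L_M$ be the values in $\{0\}\cup\{\delta(p,c):p\in P,\ c\in F\}$.
2. Say that an index $i$ *succeeds* if Density-Forest$(P,F,L_i)$ has a forest solution.
3. If $M$ fails, report infeasibility. Otherwise, regard index $0$ as failing, and use bisection to find a successful index $i$ such that $i-1$ fails.
4. Apply Lemma 2 to the solution for $L_i$. Split each $P_v$ into sets with the sizes of its terms. Discard $V_0$ and the sets labeled $0$, and give the other subsets of $P_v$ the center $c_v$.

---

**Theorem 2.** *For a size rule with $t$ types, Algorithm 2 deterministically returns a feasible clustering of radius at most $21L^*$, or correctly reports infeasibility. Its running time is $\tilde O(n|F|+2^tnK)$, which is polynomial for fixed $t$.*

Some restriction on $t$ is necessary unless $\mathrm P=\mathrm{NP}$. With one type per cluster, deciding whether $L^*=0$ includes 3-Partition: take the bins to be groups of coincident points.

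### 3.3 DATA REDUCTION AND FURTHER CONSTRAINTS

To remove the term $n|F|$, we use a farthest-first summary of $k+z$ points, as RAR does for outliers. We keep the multiplicities, since they determine the cluster sizes.

**Theorem 3.** *Size-constrained $k$-center has a deterministic $65$-approximation running in time $\tilde O((n+|F|)(k+z)+2^tnK)$. For $F=P$, one type and no outliers, this is $\tilde O(nk)$. For $P\subset\mathbb R^d$ with unrestricted centers, there is an $86$-approximation running in time $\tilde O(nd(k+z)+2^tnK)$.*

The first consequence concerns a list of capacities that may be placed anywhere, as in Chakrabarty et al. (2017).

**Corollary 1.** *Suppose that cluster $i\in[k]$ may hold at most $U_i$ points, and that centers may be shared. With a fixed number of distinct capacities, there is a polynomial-time $21$-approximation with no violation. For arbitrary capacities and $0<\epsilon\le1$, radius $21L^*$ is attainable with sizes at most $(1+\epsilon)U_i$, in time $n^{O(\log n/\epsilon)}\cdot\mathrm{poly}(|F|)$.*

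Capacities can also be attached to the centers.

**Corollary 2.** *Fix $t$. In addition to a size rule, require each cluster with center $c$ to have size at most $U_c\ge1$. Clusters sharing a center are counted separately. This problem has a polynomial-time $23$-approximation.*

Finally, any size rule without outliers can be combined with group fairness.

**Corollary 3.** *Fix $t$, let $z=0$, and let the groups partition $P$. Let $L^*$ be the optimal radius among fair clusterings that obey the size rule. In polynomial time one can find a clustering of radius at most $23L^*$ that obeys the size rule exactly and satisfies*
$$\lfloor\alpha_l|C|\rfloor\le|C\cap\mathcal X_l|\le\lceil\beta_l|C|\rceil$$
*for all clusters $C$ and all $l$. If $\alpha=\beta$, the clustering can be made exactly fair.*

## 4 LIMITS OF UNIFIED METHODS

Theorem 2 allows any rule on the number of points in a cluster. The next natural class consists of rules on the numbers of red and blue points. No comparable theorem holds for that class.

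**Theorem 4.** *For every fixed $\epsilon>0$, it is NP-hard to approximate $k$-center within $n^{1-\epsilon}$ under either of the following constraints, with no outliers and no violation.*

*(a) Points are red or blue, and every cluster consists of three red points, three blue points, or one point of each color.*

*(b) Every cluster is $(\alpha,\beta)$-fair for four overlapping groups, where $\alpha=(\frac12,\frac12,\frac12,\frac12)$ and $\beta=(1,\frac12,\frac12,\frac12)$.*

*Both statements hold on feasible instances in $\mathbb R^3$, whether the centers are input points or unrestricted.*

With one color, a surplus can travel along any sufficiently dense chain of points. With several colors, the surplus of each color is confined to its own chains. The intersections of these chains encode three-dimensional matching.

## 5 CONCLUSIONS AND DISCUSSIONS

Arbitrary sets of allowed cluster sizes can be handled by one constant-factor algorithm, with polynomial dependence on $k$ and no dependence on $\Delta$. Arbitrary rules on two colors cannot, unless $\mathrm P=\mathrm{NP}$.

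We do not know the best ratio that holds for all size rules, or whether the second part of Corollary 1 can be achieved in polynomial time. Our method does not cover arbitrary size sets that vary with the center. Theorem 4(b) uses overlapping groups, so it does not settle violation-free fairness for a fixed number of disjoint groups.

# A APPENDIX: RELATED WORK AND MISSING PROOFS

## A.1 EXISTING ALGORITHMS FOR SIZE-CONSTRAINED $k$-CENTER

**Capacities, lower bounds and parities.** Khuller & Sussmann (2000) treat uniform capacities by passing unserved points upward in a tree of separated centers. Our transfers build on that idea. Cygan et al. (2012) and An et al. (2015) handle center-dependent hard capacities by LP rounding. Cygan & Kociumaka (2014) add outliers, and Ding et al. (2017) add a uniform lower bound. Our selection of heads follows the greedy skeleton of Cygan and Kociumaka and the densest-ball rule of Charikar et al. (2001). Aggarwal et al. (2010) treat lower bounds, and Kim et al. (2020) treat parities. The new ingredients here are the density-ordered forest and an exchange argument that preserves the entire multiset of sizes.

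**Heterogeneous capacities.** Chakrabarty et al. (2017) give a quasi-polynomial-time $O(\log n/\epsilon)$-approximation with capacity violation $1+\epsilon$, and a polynomial-time constant approximation with violation $O(\log n)$. They obtain stronger results for shared centers. At violation $1+\epsilon$, the ratio in Corollary 1 is independent of both $n$ and $\epsilon$. It does not cover their model with a separate facility set and at most one cluster per facility.

**Group fairness.** Bera et al. (2019), Bercea et al. (2019) and Ahmadian et al. (2019) give constant approximations with additive violation. Corollary 3 uses flow rounding as in Bercea et al. For the $k$-median objective and a fixed number of groups, Dai et al. (2022) obtain an $O(\log k)$-approximation without violation, using tree embeddings and dynamic programming.

## A.2 MISSING PROOFS FOR THE DENSITY FOREST

**Proof of Lemma 1.** (a) We have $w(c)\ge|C|\ge1$. Either $c$ is accepted, or it is rejected because of an earlier head within distance $6L$. In both cases some head $c_h$ has $\delta(c,c_h)\le6L$ and $w_h\ge w(c)$. The triangle inequality gives $C\subseteq\mathcal B_P(c_h,7L)$.

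(b) Both statements follow directly from step 6.

(c) Suppose $u<v$. When $v$ is inserted, it is joined to the component of $u$ in the forest on $[v-1]$. The resulting path uses only indices at most $v$, and their weights are at least $w_v$. $\square$

**Proof of Lemma 2.** For every $v$, send $x_v$ points of $Z_v\setminus Q_v$ to $b(v)$, and send $y_v\le w_v\le|Q_v|$ points of $Q_v$ to the parent of $v$. These two sets are disjoint. Keep all other points of $V_v$ at $v$. By (1), exactly $\ell_v$ points end at $v$.

A point that stays is within $7L$ of its head. A point sent to $b(v)$ is within $3L+10L$ of its new head. A point sent to the parent is within $L+20L$ of its new head. $\square$

**Proof of Theorem 1.** By Lemma 1(a), no cluster meets $V_0$. So all points of $V_0$ are outliers, and we ignore them from now on.

For $s\ge1$, let $T[s]$ be the subforest induced by the vertices of weight at least $s$. During the proof, each part is either *settled* at a vertex or represented by *tokens*, one for each of its points. The *content* of a vertex is the total size of the parts settled there plus the number of tokens on it.

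*Step 1: parts that meet a core.* Every part has diameter at most $2L$. Hence a part that meets $Q_v$ is contained in $Z_v\subseteq V_v$. Settle it at $v$.

*Step 2: placing the tokens.* Let $C$ be any other part. For each $v$ with $C\cap V_v\ne\emptyset$, create $|C\cap V_v|$ tokens of $C$. If $|C|\le w_v$, put them on $v$. Otherwise *export* them to $b(v)$. Let $x_v$ be the total number of tokens exported from $v$.

We claim that $x_v\le e_v$, and that all tokens of $C$ lie in one component of $T[|C|]$. If $|C|=1$, its token is not exported and lies in $T[1]=T$. Otherwise $C$ is a cluster, and we take $h$ from Lemma 1(a). Consider a cell $V_v$ that meets $C$.

- Suppose $|C|\le w_v$. A point of $C\cap V_v$ is within $7L$ of both $c_v$ and $c_h$, so $\delta(c_v,c_h)\le14L$. By Lemma 1(c), $v$ and $h$ are connected in $T[|C|]$.
- Suppose $|C|>w_v$. Then $w_v<w_h$, so $v>h$. Step 4 of Algorithm 1 sends every point of $C$ outside the zones to a cell of index at most $h$. Since $C$ meets no core, it follows that $C\cap V_v\subseteq Z_v\setminus Q_v$. Thus $\delta(c_v,c_h)\le3L+7L$, and so $b(v)\le h<v$. This gives $w_{b(v)}\ge w_h\ge|C|$ and $\delta(c_{b(v)},c_h)\le20L$. By Lemma 1(c), $b(v)$ and $h$ are connected in $T[|C|]$.

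Tokens are therefore exported from $v$ only when $b(v)\ne v$, and they correspond to distinct points of $Z_v\setminus Q_v$. This proves the claim. Let $T_C$ be the component of $T[|C|]$ that holds the tokens of $C$. The content of $v$ is now
$$|V_v|-x_v+\sum_{u:\,b(u)=v}x_u. \tag{2}$$

*Step 3: exchanging tokens.* Process the vertices with children before parents, maintaining the following invariant.

> Every unsettled part $C$ has exactly $|C|$ tokens, all on unprocessed vertices of $T_C$.

To process $v$, first settle at $v$ every part whose tokens are all on $v$, and remove those tokens. This changes no content. Let $C_1,\dots,C_q$ be the unsettled parts that still have tokens on $v$, ordered so that $|C_1|\ge\dots\ge|C_q|$. If $q=0$, set $y_v=0$ and move on.

Suppose $q\geq1$. Each $C_i$ has a token on an unprocessed vertex other than $v$. That vertex is not a descendant of $v$. Since $T_{C_i}$ is connected, $v$ has a parent, and this parent belongs to every $T_{C_i}$. All these components contain $v$ and their thresholds are non-increasing, so
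$$T_{C_1}\subseteq T_{C_2}\subseteq\dots\subseteq T_{C_q}. \tag{3}$$

Let $a_i<|C_i|$ be the number of tokens of $C_i$ on $v$, and put $a=\sum_i a_i$. Take the largest $j\ge0$ with $\sum_{i\le j}|C_i|\le a$. Then $j<q$. Set
$$y_v=a-\sum_{i\le j}|C_i|.$$
By maximality of $j$, and because $v\in T_{C_{j+1}}$, we have $0\le y_v<|C_{j+1}|\le w_v$.

Settle $C_1,\dots,C_j$ at $v$ and remove all their tokens. This vacates
$$H=\sum_{i\le j}(|C_i|-a_i)$$
token positions on unprocessed vertices other than $v$. The number of tokens left on $v$ is $\sum_{i>j}a_i=H+y_v$. Move $H$ of them to the vacated positions, and move the other $y_v$ to the parent.

By (3), every vacated position lies in $T_{C_i}$ for all $i>j$. The parent does too. No token remains on $v$, so the invariant is preserved. The content of $v$ decreases by $y_v$, the content of its parent increases by $y_v$, and no other content changes.

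When all vertices have been processed, the invariant implies that every part is settled. At a root we must have had $q=0$, and hence $y_v=0$. So $(x,y)$ is a transfer. Applying the changes of Step 3 to (2) shows that the final content of $v$ is the load $\ell_v$ in (1). $\square$

## A.3 MISSING PROOFS FOR THE ALGORITHMS

**Proof of Lemma 3.** Let $v$ have parent $u$. The net number of points moving from $v$ to $u$ is
$$g_v=y_v+x_v\mathbf 1[b(v)=u]-x_u\mathbf 1[b(u)=v].$$
By Lemma 1(b), each transfer variable that can be nonzero occurs on exactly one edge. Hence the values $g_v$ range independently over the integer intervals
$$I_v=\big[-e_u\mathbf 1[b(u)=v],\ \ w_v+e_v\mathbf 1[b(v)=u]\big].$$
For a root, put $I_v=\{0\}$. Equation (1) becomes
$$\ell_v=|V_v|+\sum_{v'\text{ child of }v}g_{v'}-g_v.$$
The zones are disjoint and nonempty, so $\sum_v|I_v|\le2n$. Define $N_v=|V_v|+|I_v|+\sum_{v'\text{ child of }v}|I_{v'}|$. Then $\ell_v\le N_v$ and $\sum_vN_v\le5n$.

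Let $\mathcal K=\{0,\dots,z\}\times\prod_i\{0,\dots,k_i\}$ be the set of label-count vectors. Thus $|\mathcal K|=K$. We work with subsets of $I\times\mathcal K$, where $I$ is an integer interval, and always discard counts outside $\mathcal K$.

Suppose two such sets have intervals of length $O(N)$. Their sumset can be computed in $\tilde O(2^tNK)$ time. To do so, shift the intervals to start at zero, encode each vector in mixed radix with doubled bases so that no carry occurs, and multiply the two indicator polynomials by the fast Fourier transform.

Let $\mathcal S_v$ consist of the pairs $(s,\kappa)$ with $0\le s\le N_v$ such that $s$ is a sum of labeled terms with counts $\kappa\in\mathcal K$. To compute it, start with the empty sum and all single terms of size at most $N_v$. Then replace the set by its sumset with itself $\lceil\log_2N_v\rceil$ times, truncating at $N_v$. This suffices because every term is at least $1$.

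Let $\mathcal D_v$ consist of the pairs $(g_v,\kappa)$ attainable by expressing all loads in the subtree of $v$ with total counts $\kappa$. Let $\mathcal E_v$ be the sumset of the sets $\mathcal D_{v'}$ over the children of $v$, or $\{(0,\mathbf 0)\}$ at a leaf. Then
$$\mathcal D_v=\big\{(|V_v|+g-s,\ \kappa+\kappa'):(g,\kappa)\in\mathcal E_v,\ (s,\kappa')\in\mathcal S_v\big\}\cap(I_v\times\mathcal K).$$
We combine the children in a balanced binary order. Each of its $O(\log n)$ levels has total interval length $O(N_v)$, so vertex $v$ takes $\tilde O(2^tN_vK)$ time.

Finally, take the sumset of the root tables. A forest solution exists exactly when this set contains a vector with $\kappa_0\le z-|V_0|$. To recover a solution, trace back through the stored tables. Each sumset is inverted by scanning one operand and looking up the complementary entry in the other. Within the doubling computation, a subproblem of size $s$ scans only entries of size at most $s$, and subproblems of size zero are dropped. Each level there costs $\tilde O(N_vK)$. The total time is $\tilde O(2^tnK)$. $\square$

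**Proof of Theorem 2.** Suppose the instance is feasible and $L\ge L^*$. Apply Theorem 1 to an optimal clustering, and label each part by its type, using label $0$ for outliers. This gives a forest solution. Conversely, step 4 turns every forest solution into a feasible clustering of radius at most $21L$.

The value $L^*$ is among the candidates, and all candidates at least $L^*$ succeed. Bisection maintains a failing lower index and a successful upper index, so it does not need success to be monotone below $L^*$. At termination, either $i=1$ or $L_{i-1}<L^*$. In both cases $L_i\le L^*$.

There are $O(\log(n|F|))$ tests. Since $m\le\min\{n,|F|\}$, each call of Algorithm 1 takes $\tilde O(n|F|)$ time. Lemma 3 gives the remaining term. $\square$

**Proof of Theorem 3.** Select $\min\{n,k+z\}$ representatives by farthest-first traversal, in $O(n(k+z))$ time. Every point is within $2L^*$ of a representative. Otherwise there would be $k+z+1$ points at pairwise distances greater than $2L^*$, although an optimal clustering has at most $k+z$ parts.

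Move each point to its nearest representative, and leave $F$ unchanged. The moved instance has optimal radius at most $3L^*$. Solve it by Algorithm 2 and move the points back. No cluster size changes, and the radius is at most $21\cdot3L^*+2L^*=65L^*$.

The moved instance has at most $k+z$ distinct locations. Its cores are disjoint and nonempty, so it has at most $k+z$ heads. The candidate radii, the weights and the forest can therefore be computed in $\tilde O((n+|F|)(k+z))$ time per test. Lemma 3 is unchanged.

For unrestricted centers in $\mathbb R^d$, let $F$ be the original set $P$. Center each optimal cluster at one of its points. The moved instance then has radius at most $2L^*+2L^*$. The final ratio is $21\cdot4+2=86$, and each distance takes $O(d)$ time. $\square$

## A.4 MISSING PROOFS FOR FURTHER CONSTRAINTS

**Proof of Corollary 1.** We may assume $k\le n$ and $1\le U_i\le n$. Make one type for each distinct capacity $U$, with size set $[U]$ and budget equal to its multiplicity. Theorem 2 gives the first statement.

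For the second, replace $U_i$ by $\min\{n,\lfloor(1+\epsilon)^j\rfloor\}$, where $j$ is the least integer with $(1+\epsilon)^j\ge U_i$. The new capacity lies in $[U_i,(1+\epsilon)U_i]$. Now $t=O(\log n/\epsilon)$ and $K\le(n+1)^{t+1}$, so Theorem 2 gives the stated time. $\square$

**Proof of Corollary 2.** In Algorithm 1, use the weights $w(c)=\min\{U_c,|\mathcal B_P(c,L)|\}$. Lemma 1(a) still holds for clusters that respect the capacities, and we still have $w_v\le|Q_v|$. The proofs of Lemma 2 and Theorem 1 therefore apply unchanged.

In the proof of Theorem 1, a part settled at $v$ in Step 3 has size at most $w_v\le U_{c_v}$. A cluster settled at $v$ in Step 1 meets $Q_v$, so its original center is within $2L$ of $c_v$. Let $c'_v$ be a candidate of largest capacity within $2L$ of $c_v$. Every cluster settled at $v$ has size at most $U_{c'_v}$.

Restrict the terms in $\mathcal S_v$ to this size, and center the resulting clusters at $c'_v$. The test still succeeds for every $L\ge L^*$, and its output has radius at most $21L+2L$. $\square$

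**Proof of Corollary 3.** Ignore the groups and apply Theorem 2. This gives clusters $C_i$ with centers $f_i$ and radius at most $21L^*$. Let $P^*_1,P^*_2,\dots$ be the clusters of an optimal fair solution. Assign each $p\in P^*_j$ fractionally to cluster $i$, by the amount
$$\phi(p,i)=\frac{|C_i\cap P_j^*|}{|P_j^*|}.$$
Each point is assigned a total of $1$, and cluster $i$ receives a total of $|C_i|$. The amount that it receives from group $l$ is
$$\sum_j|C_i\cap P_j^*|\,\frac{|P_j^*\cap\mathcal X_l|}{|P_j^*|}\in\big[\alpha_l|C_i|,\ \beta_l|C_i|\big].$$
If $\phi(p,i)>0$, then $p$ is within $2L^*$ of a point of $C_i$, so $\delta(p,f_i)\le23L^*$.

For a threshold $R$, form a flow network in which each point supplies one unit and each node $i$ demands $|C_i|$ units. A point $p\in\mathcal X_l$ has an arc to a node $(i,l)$ if $\delta(p,f_i)\le R$. The arc from $(i,l)$ to $i$ has lower bound $\lfloor\alpha_l|C_i|\rfloor$ and upper bound $\lceil\beta_l|C_i|\rceil$.

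The assignment $\phi$ is a feasible flow for $R=23L^*$. All bounds are integers, so an integral flow exists. We compute one for the smallest feasible threshold among the distances $\delta(p,f_i)$. It defines the required clustering.

If $\alpha=\beta$, first remove from the size sets every $s$ for which some $\alpha_ls$ is not an integer. No fair cluster has such a size. The floors and ceilings then have no effect. $\square$

## A.5 PROOF OF THEOREM 4

We reduce from three-dimensional matching, which is NP-complete (Karp, 1972). There are three disjoint classes of $q$ elements each, and tuples $S_1,\dots,S_N$ containing one element from each class. The question is whether some tuples partition the elements. For (b), add a fourth class that copies the third, and extend each tuple by the copy of its third element. This does not change the answer.

Number the elements $1,\dots,E$, and let $D$ be an integer to be chosen below. Define the *rails* and *combs* as the following sets of sites in $\mathbb Z^3$:
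$$R_j=\{(a,jD,0):0\le a\le ED\},$$
$$W_e=\{(eD,a,D):0\le a\le ND\}\ \cup\ \{(eD,jD,a):e\in S_j,\ 0\le a\le D\}.$$
Each set is connected under unit steps. If $e\in S_j$, then $R_j$ and $W_e$ share the site $(eD,jD,0)$. Any other two of these sets are at distance at least $D$.

For each constraint we construct a feasible instance with $n=O(END)$ points and the following properties.

1. If a perfect matching exists, some feasible clustering has all diameters at most $2$.
2. If some feasible clustering has all diameters less than $D$, a perfect matching exists.

The optimal radius is then at most $2$ or at least $D/2$, under either convention for centers. Choosing $D$ as a sufficiently large polynomial in $EN$ makes $D/4>n^{1-\epsilon}$, which proves the theorem.

**(a) Two colors.** Put three red points on each rail site and three blue points on each comb site. Add one more blue point to each comb, and set $k=n/3+q$. A clustering with $x$ red–blue pairs has $(n+x)/3$ clusters, so the budget is equivalent to $x\le3q$. Any $3q$ disjoint red–blue pairs leave a multiple of three points of each color. Hence the instance is feasible.

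Suppose that a perfect matching exists. For each chosen $S_j$ and each $e\in S_j$, form a red–blue pair at $(eD,jD,0)$. Each rail and each comb now has a multiple of three points left, with at least two on each of its sites. Process a spanning tree of each, with unit edges, from the leaves upward. Each site keeps the points that it receives, and sends at most two of its own points to its parent so that its count becomes divisible by three. The count at the root is then also divisible by three. Splitting the points at each site into triples gives diameters at most $2$.

Conversely, suppose that all diameters are less than $D$. Each red triple lies on one rail, and each blue triple lies on one comb. Each pair joins some $R_j$ and $W_e$ with $e\in S_j$. The number of pairs using a given comb is $1$ modulo $3$. There are $3q$ combs and at most $3q$ pairs, so each comb is used exactly once. The number of pairs using a given rail is a multiple of three, and at most one pair joins it to each of its three combs. Thus a rail is paired with all three of its combs or with none. The paired rails form a perfect matching.

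**(b) Four overlapping groups.** Each point has a class $i\in[4]$ and a sign $\sigma\in\{+1,-1\}$. It belongs to group $l$ exactly when $\sigma=G_{li}$, where
$$G=\begin{pmatrix}1&1&1&1\\-1&1&-1&1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$
For a cluster $C$, let $u_i$ be the sum of the signs of its points of class $i$. Then $2|C\cap\mathcal X_l|-|C|=(Gu)_l$. The rows of $G$ are orthogonal, so $C$ is fair exactly when
$$u_1=u_2=u_3=u_4\ge0. \tag{4}$$

The *wire* of element $e$ is $W_e\cup\bigcup_{j:\,e\in S_j}R_j$. It is connected. On each of its sites, put one positive and one negative point of the class of $e$. Add one more positive point of that class at $(eD,0,D)$. Set $k=n$. The whole dataset has $u=(q,q,q,q)$, so the instance is feasible.

Suppose that a perfect matching exists. For each chosen $S_j$, form a cluster from the four positive points at $(0,jD,0)$. For each $e\in S_j$, take a simple unit-step path in its wire from $(eD,0,D)$ to that site. Along the path, pair a positive point of the wire at each site other than the last with its negative point at the next site. Pair all remaining points of the wire within their own sites. Every cluster satisfies (4) and has diameter at most $1$.

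Conversely, suppose that all diameters are less than $D$. Two elements of the same class share no tuple, so their wires are at distance at least $D$. A cluster therefore uses at most one wire of each class.

If the common value in (4) is positive, the cluster contains points of four wires. Its locations meet at most one comb and at most one rail. Hence at least three of these wires contribute points on the same rail $R_j$, and their elements lie in $S_j$. The fourth contributes a point on $R_j$, or a point on its own comb at distance less than $D$ from $R_j$. Its element therefore also lies in $S_j$. So the four elements form a tuple.

The signs on each wire sum to $1$, and every cluster contributes a nonnegative integer to this sum. Each wire is therefore used by exactly one cluster with a positive value in (4). The tuples of these clusters form a perfect matching. $\square$
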